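# When Should an Evacuation Gate Overload the Network? Distance-Blind Control in the Generalized Bathtub Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A ramp meter controls how many vehicles enter a network, but does not see how far each must drive. We ask when such a gate should exceed the critical density in order to reduce total evacuation delay. We use the Generalized Bathtub Model with all demand present at time zero and a concave fundamental diagram whose speed is constant up to the critical density. We prove that holding the critical density is optimal from every uncongested state if and only if a renewal index of the trip-length distribution is at most $w/(v_f+w)$, where $w$ is the congestion wave speed and $v_f$ the free-flow speed. We then consider uniform origins in a convex zone with $n$ exits. Contrary to a recent claim, the distance to the nearest exit need not have a non-decreasing hazard rate, and we prove a sharp substitute for that claim. It implies that holding is optimal for one exit whenever $w/(v_f+w)\ge 2/15$. For $n$ exits and an initially empty network, the worst-case ratio of the holding delay to the best distance-blind delay is $\Theta(n^{2/5})$ over all convex zones and $\Theta(n^{1/5})$ in each fixed zone. For an idealized Amager Island with uniform origins, holding is an optimal distance-blind policy.

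*Keywords*: Evacuation, Generalized Bathtub Model, Perimeter Control, Renewal Theory, Localization

## 1. Introduction

Gating an evacuation usually rests on a simple principle: admit vehicles until the network reaches its critical density, and then admit one for each that leaves. This maximizes the distance driven per unit time. Delay, however, depends on completed trips. If long trips accumulate on the road while short ones wait, it may pay to admit more vehicles and accept a lower flow.

The Generalized Bathtub Model of Jin [1] can express this trade-off because it tracks remaining trip distances. Hammerl, Jin, Seshadri, Rasmussen and Nielsen [2] apply it to evacuation. They associate simple optimal controls with trip lengths of non-decreasing hazard rate (IFR), and assert that uniform origins in a convex zone always give such trip lengths. Their controller selects vehicles by distance. The meters and checkpoints that they list as implementations need not have this information. We study gates that lack it.

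For accumulation-based models, Daganzo [3] and Haddad [4] prove the optimality of regulation at the critical accumulation. There, outflow is a function of accumulation alone, so the trade-off does not arise.

The closest results are in scheduling. Weber [5] minimizes expected flow time on parallel machines under monotone hazard rates, and the IFR case of our first result is a fluid counterpart of his theorem. For a single server of constant speed, a condition on mean residual life makes first-come-first-served optimal [6]. For processor sharing with load-dependent speed, Gupta and Harchol-Balter [7] and Gupta and Zhang [8] show that variable job sizes can justify operating beyond peak efficiency. That mechanism is the one at work here. Their analyses concern steady state and use approximations, diffusion limits and numerical optimization.

This paper makes three contributions. First, for the fundamental diagrams specified below, we give an exact criterion for holding to be optimal from every uncongested state. Second, we disprove the IFR assertion of [2] and replace it by a sharp inequality that can be used in this criterion. Third, we determine how the worst-case loss from holding grows with the number of exits. Optimality always refers to distance-blind policies.

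Section 2 defines the model. Section 3 proves the three results, Section 4 applies them to the Copenhagen parameters of [2], and Section 5 concludes.

## 2. Modeling Framework

We choose units in which the lane length, free-flow speed and critical density equal 1. Vehicles move at speed $V(\rho)$, and the flow is $Q(\rho)=\rho V(\rho)$. We assume that $Q$ is concave on $[0,\rho_j)$, equals $\rho$ on $[0,1]$, and is positive and non-increasing on $[1,\rho_j)$. Traffic stops at the jam density $\rho_j\in(1,\infty)$.

The pace $p=1/V$ is non-decreasing and equals 1 on $[0,1]$. Let $w=-Q'(1+)$ and

$$
\theta=\frac{w}{1+w},\qquad \theta(\rho)=\frac{1-Q(\rho)}{\rho-Q(\rho)}\quad(1<\rho<\rho_j).
$$

Concavity gives $\theta(\rho)\ge\theta$, and $\theta(\rho)\to\theta$ as $\rho\downarrow1$. In physical units, $\theta=w/(v_f+w)$. The triangular and trapezoidal diagrams of [2] are both covered, with $\theta=\rho_c/\rho_j$ and $\theta=0$, respectively.

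Trip lengths have a continuous distribution function $F$ with $F(0)=0$, finite mean $\mu$ and upper endpoint $R\le\infty$. We assume that $F$ is strictly increasing on $[0,R)$. Write $S=1-F$. A vehicle's *age* $a<R$ is the distance it has driven. Its remaining distance has distribution $F_a=1-S_a$, where

$$
S_a(x)=S(a+x)/S(a).
$$

A *state* consists of a waiting mass $M$ and a measure $\nu$ of ages on the road. Put $\rho^\nu(x)=\int S_a(x)\,\nu(da)$, which we assume integrable. The state is *uncongested* if $\rho^\nu(0)\le1$.

Following [1], we use the network travel distance $z=\int V\,dt$ as a clock. A *distance-blind policy* is a non-decreasing, right-continuous cumulative release $A(z)$ with $A(0-)=0$ and $A(\infty)=M$. Every released cohort has length distribution $F$. There is no cap on the release rate. Density and time are

$$
\rho(z)=\rho^\nu(z)+\int_{[0,z]}S(z-s)\,dA(s),\qquad t(z)=\int_0^z p(\rho(s))\,ds .
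$$

The policy is admissible if $\rho(z)<\rho_j$ and $t(z)<\infty$ for all $z$. Its delay, which is also the sum of all exit times, is

$$
D(A)=\int_0^\infty\bigl(M-A(z)+\rho(z)\bigr)\,p(\rho(z))\,dz .
$$

Let $U=\sum_{k\ge0}F^{*k}$ be the renewal function, with $U(t)=0$ for $t<0$ and $U(0)=1$. It is continuous and strictly increasing on $[0,\infty)$. The renewal equation and its integral give, for $t\ge0$,

$$
\int_{[0,t]}S(t-s)\,dU(s)=1,\qquad \int_0^tU(t-x)S(x)\,dx=t. \tag{1}
$$

In particular, $U(t)\ge t/\mu$.

From an uncongested state, the *holding rule* is

$$
A^*=\min\{M,B\},\qquad B(z)=\int_{[0,z]}\bigl(1-\rho^\nu(z-s)\bigr)\,dU(s).
$$

By (1), it keeps $\rho=1$ while vehicles are waiting and $\rho\le1$ afterwards. As a feedback rule, it requires only a density measurement.

Finally, define

$$
U_a(t)=1+\int U(t-x)\,dF_a(x),\qquad
\kappa(F)=\sup_{0\le a<R,\ t\ge0}\left(1-\frac{U_a(t)}{U(t)}\right).
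$$

Imagine one place on the road that is refilled whenever it becomes free. Then $U_a(t)$ is the expected number of vehicles that use it within time $t\ge0$, if its first occupant has age $a$. The index $\kappa$ measures the largest relative disadvantage of an old occupant.

For a probability measure $\nu$, write $U_\nu=\int U_a\,\nu(da)$. In that case $B=U_\nu-1$.

## 3. Solution Strategy

### 3.1 An Exact Criterion for the Holding Rule

**Proposition 1 (Renewal criterion).** *Under the assumptions of Section 2, the following hold.*

*(a) From every uncongested state, the holding rule is optimal among policies that keep $\rho\le1$. From the empty network,*

$$
D(A^*)=M\mu+\int_0^\infty(M-U(t))_+\,dt. \tag{2}
$$

*(b) The holding rule is optimal among all admissible policies, from every uncongested state, if and only if*

$$
\kappa(F)\le\theta .
$$

*(c) If $1+t_0/\mu<(1-\theta)U(t_0)$ for some $t_0>0$, then for some $M$ the rule is suboptimal even from the empty network.*

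*(d) We have $\kappa(F)\le\sup_{a,x}\bigl(S_a(x)-S(x)\bigr)$.*

The proof uses two lemmas. The first puts a price on road space, in the spirit of Whittle's Lagrangian relaxation [9]. Taking the renewal function as the price gives an exact identity.

**Lemma 1 (Delay identity).** *Fix an uncongested state and $T\ge0$. There is a finite number $L(T)$ such that every admissible policy satisfies*

$$
D(A)=L(T)+\int(t(s)-T)_+\,dA(s)+\int_0^\infty e(z)\,dz. \tag{3}
$$

*Here, with $\tau=T-t(z)$ and $\nu_z$ the age measure at $z$,*

$$
e=\begin{cases}
(1-\rho)\,U(\tau),&\rho\le1,\\[3pt]
(p-1)\displaystyle\int\bigl[U_a(\tau)-(1-\theta(\rho))U(\tau)\bigr]\,\nu_z(da),&\rho>1.
\end{cases} \tag{4}
$$

*Moreover, $D(A^*)=\max_{T\ge0}L(T)$, and the maximum is attained at the time $T^*$ of the rule's last release.*

*Proof.* Let $\Lambda(t)=\int_{-\infty}^tU$. Consider a vehicle that is on the road for $s\le z<s+x$, with remaining distance $r=s+x-z$. Set

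$$
\psi(z)=t(z)+r+\Lambda(\tau)-\Lambda(\tau-r).
$$

Then $\psi(s+x)$ is its exit time. The function $\Lambda$ is locally Lipschitz, and $\tau$ and $\tau-r$ are monotone and locally absolutely continuous. Hence, almost everywhere,

$$
\psi'=(p-1)\bigl[1+U(\tau-r)\bigr]-p\,U(\tau). \tag{5}
$$

By (1), the mean of $\psi(s)$ over a cohort released at $s$ is

$$
t(s)+\mu+\int_0^\infty U(T-t(s)-x)S(x)\,dx=\mu+T+(t(s)-T)_+ .
$$

For vehicles initially on the road, $\psi(0)$ does not depend on the policy. Let $\Psi(T)<\infty$ be its total over these vehicles.

Integrate (5) along each trip and sum over vehicles. The order of integration may be exchanged, because the first term is non-negative and the second has total size at most $\rho_j\int pU(\tau)\,dz=\rho_j\Lambda(T)$. Adding $0=\int pU(\tau)\,dz-\Lambda(T)$ gives (3), with

$$
L(T)=M(\mu+T)+\Psi(T)-\Lambda(T),
$$

$$
e=p(1-\rho)U(\tau)+(p-1)\int U_a(\tau)\,\nu_z(da).
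$$

This equals (4), since $p=1$ for $\rho\le1$ and $p(\rho-1)=\rho(p-1)(1-\theta(\rho))$ for $\rho>1$.

Under the holding rule, both integrals in (3) are non-negative for every $T$. For $T=T^*$ they vanish, because $\rho=1$ before $T^*$ and $U(\tau)=0$ after it. ∎

**Lemma 2 (A profitable overload).** *Suppose that $\nu$ has mass 1 and $U_\nu(t_0)<(1-\theta)U(t_0)$. Then the holding rule is suboptimal from the state with age measure $\nu$ and $M=U_\nu(t_0)-1$.*

*Proof.* The hypothesis forces $t_0>0$. Since $\rho^\nu(x)<1$ for $x>0$, the function $U_\nu$ is strictly increasing on $[0,\infty)$, so $M>0$.

For small $\varepsilon>0$, define $A_\varepsilon$ as follows. Release mass $\varepsilon$ at once, wait until the first $z_\varepsilon$ with $\rho^\nu(z_\varepsilon)+\varepsilon S(z_\varepsilon)=1$, and then apply the holding rule. We have $z_\varepsilon>0$, and both $z_\varepsilon$ and $t(z_\varepsilon)$ tend to zero with $\varepsilon$.

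For $z\le z_\varepsilon$, let $\bar\nu_z=\nu_z/\rho(z)$. The corresponding remaining distance has survival function

$$
x\mapsto\frac{\rho^\nu(z+x)+\varepsilon S(z+x)}{\rho(z)},
$$

which tends to $\rho^\nu(x)$ uniformly in $x$ and in $z\le z_\varepsilon$. By the formula for $B$, it follows that $U_{\bar\nu_z}\to U_\nu$ on bounded intervals, with the same uniformity.

The last release occurs at time $T_\varepsilon=t(z_\varepsilon)+t_\varepsilon$, where $U_{\bar\nu_{z_\varepsilon}}(t_\varepsilon)=1+M-\varepsilon$. Strict monotonicity of $U_\nu$ gives $T_\varepsilon\to t_0$.

Apply Lemma 1 with $T=T_\varepsilon$. The first integral vanishes, and $e=0$ for almost every $z>z_\varepsilon$. Uniformly on $[0,z_\varepsilon)$,

$$
\frac{e}{\rho(p-1)}=U_{\bar\nu_z}(\tau)-(1-\theta(\rho))U(\tau)\longrightarrow U_\nu(t_0)-(1-\theta)U(t_0)<0 .
$$

Hence $D(A_\varepsilon)<L(T_\varepsilon)\le D(A^*)$ for small $\varepsilon$. ∎

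*Proof of Proposition 1.* (a) Take $T=T^*$ in Lemma 1. If $\rho\le1$ throughout, then $e\ge0$, so $D(A)\ge D(A^*)$. From the empty network, $L(T)=M\mu+\int_0^T(M-U)$, and maximizing gives (2).

(b) If $\kappa\le\theta$, the bracket in (4) is non-negative for $\tau\ge0$, because $\theta(\rho)\ge\theta$. For $\tau<0$ it equals 1. Thus $e\ge0$ for every policy, and the rule is optimal. If $\kappa>\theta$, Lemma 2 applies with $\nu$ concentrated at a suitable age.

(c) By the elementary renewal theorem, the increments $U((k+1)t_0)-U(kt_0)$ have Cesàro limit $t_0/\mu$. So some $z$ satisfies

$$
1+U(z+t_0)-U(z)<(1-\theta)U(t_0).
$$

Take $M=U(z+t_0)$ and follow the rule until $z$. The age measure $\nu$ then has mass 1, and $C(x)=U(z+x)-U(z)$ satisfies $S*dC=1-\rho^\nu$. Convolving with $dU$ gives $C=U_\nu-1$. The waiting mass is $C(t_0)$, so Lemma 2 improves the rest of the evacuation.

(d) This follows from $U(t)-U_a(t)=\int_{[0,t]}(S_a-S)(t-s)\,dU(s)$. ∎

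A distribution is *new better than used* (NBU) if $S_a\le S$ for all $a$. This class strictly contains the IFR class, and its renewal inequalities go back to Marshall and Proschan [10]. By (d), NBU trip lengths make holding optimal for every diagram of Section 2.

The rule uses neither $M$ nor $F$. If these are drawn at random at time zero, with $\kappa(F)\le\theta$ almost surely, it minimizes delay in almost every scenario. It then also minimizes the monotone risk objective $\mathbb E[D]+\beta\,\mathrm{AVaR}_\alpha[D]$ used in [2].

### 3.2 Trip Lengths in Convex Evacuation Zones

A *zone* is a compact convex set $K\subset\mathbb R^2$ with nonempty interior. Given finitely many exits in $K$, let $d(\xi)$ be the Euclidean distance from $\xi$ to the nearest one. From now on, $F$ is the distribution of $d$ at a uniform point of $K$. It satisfies the assumptions of Section 2, because $d$ is continuous with null level sets, and $K$ is connected and is the closure of its interior.

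Proposition 4 of [2] states that $F$ is IFR. A counterexample is the square $[-1,1]^2$ with one central exit. Its density is

$$
f(r)=\tfrac{\pi}{2}r\quad(r\le1),\qquad f(r)=\tfrac{\pi}{2}r-2r\arccos(1/r)\quad(1\le r\le\sqrt2).
$$

Just beyond $r=1$, the density falls by an amount of order $\sqrt{r-1}$, while $S$ changes by $O(r-1)$. The hazard rate therefore drops.

What does hold is an approximate NBU property. For $0<y\le1$, put

$$
\varphi_n(y)=\left(1-\frac{1-y}{2ny}\right)_+,\qquad \delta_n=\sup_{0<y\le1}\bigl(\varphi_n(y)^2-y^2\bigr).
$$

**Proposition 2 (Sharp conditional tail bound).** *In a zone with at most $n$ exits,*

$$
S_a(x)\le\varphi_n\bigl(\sqrt{S(x)}\bigr)^2\qquad(0<x\le a<R). \tag{6}
$$

*Consequently, for all $0\le a<R$ and $x\ge0$,*

$$
S_a(x)\le\left(\frac{(2n+1)^2}{8n}\right)^{2}S(x),\qquad S_a(x)\le S(x)+\delta_n . \tag{7}
$$

*Both constants are best possible for every $n$, and $\delta_1<2/15$. In particular, if there is one exit and $\theta\ge2/15$, the holding rule is optimal from every uncongested state.*

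The diagonal case $a=x$ of (6) follows from known dilation inequalities; see Fradelizi [11], who also describes the work of Guédon and of Bobkov and Nazarov. Those inequalities compare two tail probabilities. We need a bound conditional on an arbitrary age.

Our tool is the same localization method. We use the planar case of the Lovász–Simonovits lemma [12, 13]:

> If $f_1,f_2$ are lower semicontinuous integrable functions on $\mathbb R^2$ with positive integrals, then there are points $\xi_0,\xi_1$ and an affine $g:[0,1]\to[0,\infty)$ such that $\int_0^1 f_i((1-s)\xi_0+s\xi_1)\,g(s)\,ds>0$ for $i=1,2$.

**Lemma 3 (The inequality on a segment).** *Let $\lambda$ be a nonzero measure with affine density $g\ge0$ on a compact interval $I$. Let $d$ be 1-Lipschitz on $I$, and let $0<x\le a$ and $0<y<1$. Suppose that $E=\{d<x\}$ has length at most $2nx$ and that $\lambda(I\setminus E)<y^2\lambda(I)$. Then*

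$$
\lambda(d>a+x)\le\varphi_n(y)^2\,\lambda(d>a).
$$

*Proof.* Orient $I$ so that $g$ is non-decreasing, and put $\zeta=(1-y)/(2ny)$. Let $G$ be a component of $\{d>a\}$ with endpoints $u_1<u_2$, and let $G'=G\cap\{d>a+x\}$. It suffices to show that $\lambda(G')\le(1-\zeta)_+^2\lambda(G)$.

The set $E$ is nonempty and disjoint from $G$, so $d=a$ at one or both endpoints of $G$. If $u_2-u_1\le x$, then $G'$ is empty. Assume $u_2-u_1>x$.

*Case 1: $d(u_2)=a$.* Then $G'\subset[u_1,u_2-x]$. Extend $g$ affinely to the right and set

$$
\Phi(u)=\Bigl(\int_{u_1}^u g\Bigr)^{1/2}.
$$

This function is concave, since $\Phi''=-g(u_1)^2/(4\Phi^3)$.

Choose $u_3$ so that $u_3-u_2$ is the length of the part of $I\setminus E$ to the right of $u_2$. Moving that part to $[u_2,u_3]$ cannot increase its mass. The part of $E$ to the right of $u_2$ can be moved to $[u_3,\max I]$, and the rest of $E$ to just beyond $\max I$, without decreasing their masses. Hence

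$$
\lambda(I\setminus E)\ge\Phi(u_3)^2,\qquad \lambda(E)\le\Phi(u_3+2nx)^2-\Phi(u_3)^2 .
$$

The hypothesis and the log-concavity of $\Phi$ now give

$$
y>\frac{\Phi(u_3)}{\Phi(u_3+2nx)}\ge\frac{\Phi(u_2)}{\Phi(u_2+2nx)}.
$$

By concavity,

$$
\Phi(u_2)-\Phi(u_2-x)\ge\frac{\Phi(u_2+2nx)-\Phi(u_2)}{2n}\ge\zeta\,\Phi(u_2).
$$

Therefore $\lambda(G')\le\Phi(u_2-x)^2\le(1-\zeta)_+^2\lambda(G)$.

*Case 2: $d(u_2)>a$.* Then $u_2=\max I$, $d(u_1)=a$, and $E$ lies to the left of $u_1$. The interval $[u_1,u_1+x]$ misses $G'$ and has mass at least $xg(u_1)\ge\lambda(E)/(2n)$. Also, $\lambda(G)\le\lambda(I\setminus E)\le y^2\lambda(E)/(1-y^2)$. Thus

$$
\frac{\lambda(G')}{\lambda(G)}\le1-\frac{1-y^2}{2ny^2}\le1-2\zeta\le(1-\zeta)_+^2 . \qquad\text{∎}
$$

*Proof of Proposition 2.* Suppose that (6) fails. By continuity, there is $y<1$ with $S(x)<y^2$ and $S(a+x)>\varphi_n(y)^2S(a)$. Write $K^\circ$ for the interior of $K$. The functions

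$$
f_1=\mathbf 1_{K^\circ\cap\{d>a+x\}}-\varphi_n(y)^2\,\mathbf 1_{K\cap\{d\ge a\}},\qquad
f_2=y^2\,\mathbf 1_{K^\circ}-\mathbf 1_{K\cap\{d\ge x\}}
$$

are lower semicontinuous and have positive integrals. They are never positive at the same point, so localization yields a nondegenerate segment.

Let $I$ be its intersection with $K$, and let $\lambda$ be the measure on $I$ given by the affine weight. Then

$$
\lambda(d>a+x)>\varphi_n(y)^2\lambda(d>a),\qquad \lambda(d\ge x)<y^2\lambda(I).
$$

The set $I\cap\{d<x\}$ is covered by $n$ chords of length at most $2x$. This contradicts Lemma 3 and proves (6).

For $0<x\le a$, the bounds (7) follow from (6) and $\max_y\varphi_n(y)/y=(2n+1)^2/(8n)$. For $0<a<x<R$, exchange $a$ and $x$ in (6). With $y^2=S(a)\ge S(x)$, this gives

$$
S_a(x)\le\frac{\varphi_n(y)^2}{y^2}S(x)\le S(x)+\delta_n .
$$

The remaining cases are trivial.

For sharpness, fix $0<y<1$ and put $b=(1-y)/(2n)$. Take the triangle

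$$
K_\varepsilon=\{(u,v):0\le u\le1,\ 0\le v\le\varepsilon(1-u)\}
$$

with exits $((2i-1)b,0)$ for $i=1,\dots,n$. The first coordinate has density $2(1-u)$, and $d$ exceeds the horizontal distance to the nearest exit by at most $\varepsilon$. As $\varepsilon\to0$, the survival function therefore converges uniformly to

$$
S^0(r)=\begin{cases}1-(1-y^2)\,r/b,&0\le r\le b,\\ (y+b-r)_+^2,&r\ge b.\end{cases} \tag{8}
$$

Here $S^0(b)=y^2$ and $S^0(2b)/S^0(b)=\varphi_n(y)^2$. Since $y$ is arbitrary, both constants are sharp.

Finally, let $h(y)=\varphi_1(y)^2-y^2$. We have $h\le0$ on $(0,1/2]$. On $[1/2,1]$,

$$
h''(y)=\frac{3/2-3y}{y^4}-2\le-2,\qquad h(3/4)=\frac{19}{144},\qquad h'(3/4)=-\frac1{54}.
$$

Hence $\delta_1\le19/144+108^{-2}<2/15$. Parts (b) and (d) of Proposition 1 give the last assertion. ∎

### 3.3 The Cost of Never Overloading

For a zone with given exits and an initially empty network, define

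$$
\Pi=\sup_{M>0}\frac{D(A^*)}{\inf_A D(A)} .
$$

By Proposition 1(a), this is the worst-case cost of requiring $\rho\le1$.

**Proposition 3 (Growth with the number of exits).** *Fix a diagram $Q$ as in Section 2.*

*(a) If the zone has diameter $\Delta$ and median trip length $m$, then $\Pi\le15\rho_j(\Delta/m)^{2/5}$.*

*(b) The supremum of $\Pi$ over all zones with at most $n$ exits is $\Theta(n^{2/5})$, with constants depending only on $Q$.*

*(c) For each fixed zone $K$, the supremum over placements of at most $n$ exits is $\Theta(n^{1/5})$, with constants depending on $Q$ and $K$. It is bounded in $n$ if the exits must lie on the boundary of $K$.*

The lower bounds come from a small remote population that fills the road under the holding rule. Put $\eta=\min\{1,(\rho_j-1)/4\}$, and fix $\gamma\in(0,1)$ with $(1-\gamma)^2(1+3\eta/2)>1+\eta$.

**Lemma 4 (Blocking by long trips).** *Suppose that $M\ge1$ and $b,\ell>0$ satisfy*

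$$
MS(b)\le1+2\eta,\qquad MS(\gamma\ell)\ge1+\eta,\qquad R\le2\ell .
$$

*Then $\Pi\ge c_Q\,M/(1+M^2b/\ell)$, where $c_Q>0$ depends only on $Q$.*

*Proof.* For $t\le\gamma\ell$, (1) gives $U(t)\le1/S(\gamma\ell)\le M/(1+\eta)$. By (2),

$$
D(A^*)\ge\frac{\gamma\eta}{1+\eta}\,M\ell .
$$

Now release batches of mass $\eta$, the last possibly smaller, at $z=0,b,2b,\dots$. Every batch except the latest has age at least $b$. Hence $\rho\le\eta+MS(b)\le1+3\eta<\rho_j$.

All releases occur by $z=Mb/\eta$, and $M\mu\le Mb+MRS(b)\le Mb+6\ell$. This policy therefore has delay at most

$$
p(1+3\eta)\,\bigl(2M^2b/\eta+6\ell\bigr).
$$

Dividing the two bounds proves the lemma. ∎

*Proof of Proposition 3.* (a) Put $\Gamma=(\Delta/m)^{2/5}\ge1$. Every policy has $D\ge M\mu$. By (2) and $U(t)\ge t/\mu$,

$$
D(A^*)\le M\mu+M^2\mu/2 . \tag{9}
$$

If $M\le8\rho_j\Gamma$, the ratio is thus at most $1+4\rho_j\Gamma$.

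Otherwise, choose $c$ with $S(c)=4\rho_j/M\le1/(2\Gamma)$. Then $c\ge m$, and

$$
\mu_c:=\int_0^cS\ge\max\{m/2,\ cS(c)\}.
$$

Consider any policy at time $t$. The lengths of the released trips, truncated at $c$, sum to $A\mu_c$. Completed trips contribute at most $t$, since $Q\le1$. Active trips contribute at most $\rho_jc\le M\mu_c/4$. At least $M/2$ vehicles therefore wait until time $M\mu_c/4$, so $D\ge M^2\mu_c/8$. By (9), the ratio is at most $1+4\mu/\mu_c$.

It remains to bound $\mu-\mu_c\le(R-c)S(c)$. If $c\ge R/2$, this is at most $\mu_c$. If $c<R/2$, shrink $K$ by the factor $R/(2\Delta)$ about a point where $d=R$. The image lies in $K\cap\{d\ge R/2\}$, so $S(c)\ge(R/(2\Delta))^2$. Then $\mu-\mu_c\le2\Delta S(c)^{3/2}$. In both cases,

$$
1+\frac{4\mu}{\mu_c}\le9+16\,\frac{\Delta}{m}\,S(c)^{3/2}\le9+6\Gamma\le15\Gamma .
$$

(b) Let $H$ be the length of the longest chord perpendicular to a diameter. Concavity of chord lengths gives $|K|\ge\Delta H/2$. A disk of radius $m$ meets $K$ in area at most $2mH$, so $|K|/2\le2nmH$. Hence $\Delta/m\le8n$, and (a) gives the upper bound.

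For the lower bound, let $n\ge2$ and use the triangles behind (8), with

$$
y=\ell=n^{-1/5},\qquad b=\frac{1-y}{2n},\qquad M=\frac{1+3\eta/2}{y^2}.
$$

In the limit, $S^0(b)=y^2$, $S^0(\gamma\ell)\ge(1-\gamma)^2y^2$ and $R=y+b<2\ell$. The three inequalities of Lemma 4 hold strictly, so they also hold for small $\varepsilon$. Since $M^2b/\ell\le4$ and $M\ge n^{2/5}$, the lower bound follows.

(c) We have $|K|/2\le n\pi m^2$, so (a) gives $\Pi=O(n^{1/5})$. If all exits are on the boundary, then $\{d\le m\}$ lies within distance $m$ of it. Thus $|K|/2\le m\operatorname{per}(K)$, and $\Pi$ is bounded.

For the lower bound, it suffices to treat large $n$, since $\Pi\ge1$. Choose an open disk of radius $\ell=n^{-1/10}$ in $K$, and put $b=4\Delta/\sqrt n\le\ell$. Place the exits at a maximal $b$-separated subset of $K$ outside this disk. By comparing areas, there are at most $(1+2\Delta/b)^2\le n$ of them.

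Outside the disk, $d\le b$. Inside it, $d$ lies between the distance to its boundary and that distance plus $b$. Lemma 4 therefore applies with

$$
M=(1+3\eta/2)\,\frac{|K|}{\pi\ell^2}.
$$

Here $M=\Theta(n^{1/5})$ and $M^2b/\ell=O(1)$. ∎

## 4. Application to the Copenhagen Case

The Amager study [2] uses a triangular diagram with free-flow speed 65 km/h, capacity 1600 veh/h/lane and jam density 120 veh/km/lane. Thus $\theta=8/39\approx0.205$.

By Proposition 2, holding is optimal for this diagram in every zone with one exit. Two examples show that this does not extend to more exits. We compute them for the limit (8). The strict inequalities persist in sufficiently thin triangles, because $\mu$, $U(b)$ and $U_b(b)$ converge. On $[0,b]$ the limiting density is constant, so $U(t)=\exp((1-y^2)t/b)$ there.

**Two exits.** Take $y=0.6$, so $b=0.1$. The density of $F_b$ is at most $2/y$, and

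$$
U_b(b)\le1+\frac{e^{0.64}-1}{3\cdot0.64}<1.47<1.50<\frac{31}{39}\,e^{0.64}=(1-\theta)U(b).
$$

Hence overloading is profitable from some uncongested state.

**Four exits.** Take $y=0.7$, so $b=0.0375$ and $\mu=b(1+y^2)/2+y^3/3>0.142$. Then

$$
1+b/\mu<1.27<1.32<\frac{31}{39}\,e^{0.51}=(1-\theta)U(b).
$$

By Proposition 1(c), overloading is profitable for some demand even from the empty network.

The island itself is modeled in [2] as a disk with exits on the boundary arc from $92.9^\circ$ to $194.3^\circ$. Since $\cos50.7^\circ>0.63$, the next result covers its uniform-origin case after scaling and rotation.

**Proposition 4 (Exits on one side of a disk).** *Let $K$ be the unit disk, with any finite number of exits whose first coordinates are at least $0.63$. Then $\kappa(F)\le1/5$. For the Amager diagram, the holding rule is therefore optimal from every uncongested state.*

*Proof.* By Proposition 1(d), it suffices to show that $S_a(x)-S(x)\le1/5$. We have

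$$
S_a(x)-S(x)\le S_a(x)-S(a+x)=S_a(x)F(a).
$$

We may therefore assume that $F(a)\ge1/5$ and $v:=F_a(x)\le4/5$.

Every point with $d\le x$ has first coordinate at least $0.63-x$. The cap beyond $0.63$ has relative area below $0.13$, and vertical chords have length at most 2. Hence

$$
F(x)\le0.13+0.64x .
$$

The relative isoperimetric inequality for the disk [14] states that a set of relative area $q$ has perimeter at least $\sqrt{8\min\{q,1-q\}}$ inside the open unit disk. By the coarea formula, $F$ is absolutely continuous, with $F'\ge0.9\sqrt{\min\{F,S\}}$ almost everywhere.

Since $S(a)\le4/5$ and $F(a+r)\ge\frac15+\frac45F_a(r)$, this implies $F_a'\ge\omega(F_a)$ almost everywhere, where $\omega(q)=\sqrt{\min\{1/4+q,\ 1-q\}}$. Thus $x\le\int_0^v dq/\omega(q)$, and

$$
0.64x-v\le\int_0^{4/5}\left(\frac{0.64}{\omega(q)}-1\right)_+dq=(0.64-0.5)^2+(0.64-\sqrt{0.2})^2<0.06 .
$$

Therefore $S_a(x)-S(x)=F(x)-v<0.19$. ∎

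## 5. Conclusion

For the diagrams considered here, a distance-blind gate should hold the critical density from every uncongested state exactly when $\kappa(F)\le w/(v_f+w)$. With uniform origins in a convex zone, this is guaranteed for one exit when the right-hand side is at least $2/15$. Convexity alone does not protect the rule when there are many exits: its worst-case loss grows as $n^{2/5}$.

Several questions remain open. For an initially empty network, Proposition 1 gives a sufficient and a necessary condition, but not a characterization. When $\kappa>\theta$, we show that overloading can help without determining the best overload policy. Our analysis also does not cover speeds that fall before the critical density, or demand that keeps fluctuating during the evacuation as in [2].

## References

1. W.-L. Jin. Generalized bathtub model of network trip flows. *Transportation Research Part B* 136 (2020), 138–157.
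2. A. Hammerl, W.-L. Jin, R. Seshadri, T. K. Rasmussen and O. A. Nielsen. Optimal evacuation control in large urban networks with stochastic demand. arXiv:2508.06797 (2025).
3. C. F. Daganzo. Urban gridlock: Macroscopic modeling and mitigation approaches. *Transportation Research Part B* 41 (2007), 49–62.
4. J. Haddad. Optimal coupled and decoupled perimeter control in one-region cities. *Control Engineering Practice* 61 (2017), 134–148.
5. R. R. Weber. Scheduling jobs with stochastic processing requirements on parallel machines to minimize makespan or flowtime. *Journal of Applied Probability* 19 (1982), 167–182.
6. R. Righter, J. G. Shanthikumar and G. Yamazaki. On extremal service disciplines in single-stage queueing systems. *Journal of Applied Probability* 27 (1990), 409–416.
7. V. Gupta and M. Harchol-Balter. Self-adaptive admission control policies for resource-sharing systems. *Proceedings of ACM SIGMETRICS* (2009).
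8. V. Gupta and J. Zhang. Approximations and optimal control for state-dependent limited processor sharing queues. arXiv:1409.0153.
9. P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A (1988), 287–298.
10. A. W. Marshall and F. Proschan. Classes of distributions applicable in replacement with renewal theory implications. *Proceedings of the Sixth Berkeley Symposium*, Vol. I (1972), 395–415.
11. M. Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electronic Journal of Probability* 14 (2009). arXiv:0807.0080.
12. L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4 (1993), 359–412.
13. R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry* 13 (1995), 541–559.
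14. V. G. Maz'ya. *Sobolev Spaces*. Springer, 1985.
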